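# Step Locally, Smooth Less: The Dimension Cost of Local Updates in Scalar-Only Federated Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Scalar-only federated methods such as DeComFL and HiSo exchange a few numbers per round. With one local step, their number of rounds is also independent of the model dimension $d$, provided the global Hessian has low effective rank. We determine what further local steps cost. With $\tau\ge2$ local steps, full participation and large $d$, DeComFL needs
$$\Theta\Big(\big(L\Delta\sigma_G^2/\epsilon^4\big)^{2/3}(d/\tau)^{1/3}\Big)$$
rounds in the worst case to reach gradient norm $\epsilon$. Here $L$ is the smoothness, $\Delta$ the initial gap and $\sigma_G$ the heterogeneity. Earlier upper bounds were linear in $d$. The lower bound uses a convex global loss with a rank-one Hessian, and it extends to HiSo with any preconditioner of bounded condition number. The cause is that clients with different gradient sizes smooth their losses by different amounts. We then remove this cause: after each local step, a client shrinks its finite-difference radius to offset the variance it has just injected. This needs no extra communication or function evaluations, and it gives a dimension-free rate for every $\tau$.

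## 1 Introduction

A zeroth-order (ZO) update is determined by a random seed and one scalar. DeComFL (Li et al., 2025) uses this fact to run federated learning (FL) with messages whose size does not depend on $d$. HiSo (Li et al., 2026) adds a learned preconditioner at no further communication cost. The total communication is dimension-free only if the number of rounds is too. For one local step, both papers obtain this from the low effective rank of the global Hessian.

The case of several local steps has not been settled. Li et al. (2025) restrict their low-rank analysis to $\tau=1$. For $\tau>1$, Li et al. (2026) derive a bound for DeComFL that requires order $d$ rounds, and remark that it may be pessimistic. Their Corollary 3 states that preconditioning removes this dependence. However, the theorem behind it requires a learning rate $O(d^{-1/2})$. Its drift term also contains $\operatorname{Tr}(H_r^{-1})$, which is of order $d$ for the bounded preconditioners $H_r$ that it allows.

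A ZO step with learning rate $\eta$ has length about $\eta\sqrt d$. The global loss barely notices this displacement, but the client losses need not have low effective rank. This raises the following question.

> **Q:** *How much does a second local step cost in the model dimension, and can that cost be avoided?*

Our contributions are as follows.

- **A lower bound.** For every $\tau\ge2$ and every learning rate, DeComFL and HiSo need $\Omega(d^{1/3})$ rounds on some instance with a rank-one global Hessian. In particular, Corollary 3 of Li et al. (2026) cannot hold uniformly in $d$.
- **A matching upper bound.** DeComFL needs only $O(d^{1/3})$ rounds. Under full participation and for large $d$, the two bounds agree up to absolute constants in all of $d,\tau,L,\Delta,\sigma_G,\epsilon$.
- **A dimension-free method.** A scalar update of the finite-difference radius makes both algorithms dimension-free for every $\tau$. The guarantee allows client sampling and stochastic losses, and retains linear speedup in the number of sampled clients.

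## 2 Related Work

**ZO Optimization under Low Effective Rank.** Malladi et al. (2023) and Yue et al. (2023a) replace $d$ by a Hessian trace on a single machine, and Peng et al. (2026) study lower bounds in that setting. Yue et al. (2023b) give distributed analogues without local steps. With local steps, the analysis of FedMeZO (Ling et al., 2024) requires a learning rate $O(d^{-1/2})$, and Li et al. (2025, Remark 3) report a sign error in it. ZorBA (Meng et al., 2026) allows a dimension-free learning rate, but its bound has a non-vanishing bias term.

**Client Drift and Noise-Induced Bias.** Lower bounds for first-order FedAvg are due to Karimireddy et al. (2020), Woodworth et al. (2020), Glasgow et al. (2022) and Patel et al. (2026). The drift in those results does not grow with $d$. Our hard instance resembles the ratchet of Büttiker (1987), in which a periodic force and an out-of-phase noise level produce a steady current. Our correction is related in spirit to subtracting gradient noise from injected noise in stochastic-gradient sampling (Chen et al., 2014).

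**Gaussian Concentration.** Both upper bounds use the rotation argument of Maurey and Pisier (Pisier, 1986). Lemma 2 is a variant of Schechtman's (1989) increment estimate for Dvoretzky's theorem.

## 3 Local Updates in the Scalar-Only Framework

### 3.1 The Recursion

There are $M$ clients, and the goal is to minimize $F=\frac1M\sum_i f_i$ over $\mathbb R^d$. Define
$$D_\mu f(x,z)=\frac{f(x+\mu z)-f(x-\mu z)}{2\mu},\qquad D_0f(x,z)=\langle\nabla f(x),z\rangle .$$
In round $r$, the server samples a uniform set $C_r$ of $m$ clients. Shared seeds generate independent vectors $u_{r,k}\sim\mathcal N(0,I_d)$, and $z_{r,k}=H_r^{-1/2}u_{r,k}$. Starting from $x^{(i)}_{r,0}=x_r$, the recursion for $k=0,\dots,\tau-1$ is
$$g^{(i)}_{r,k}=D_\mu f_i\big(x^{(i)}_{r,k},z_{r,k};\xi^{(i)}_{r,k}\big),\qquad x^{(i)}_{r,k+1}=x^{(i)}_{r,k}-\eta g^{(i)}_{r,k}z_{r,k},\qquad x_{r+1}=\frac1m\sum_{i\in C_r}x^{(i)}_{r,\tau}.\tag{1}$$
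Both evaluations in a difference use the same sample $\xi$. Only seeds and the scalars $g$ are transmitted.

DeComFL has $H_r=I$, while HiSo computes $H_r$ from earlier rounds. The original methods use forward differences. The case $\mu=0$ is the common limit of forward and central differences, and it is the recursion that Li et al. (2026) analyze up to an $O(\mu)$ remainder.

### 3.2 Why Local Updates See the Dimension

This subsection gives intuition only. After $k$ local steps, client $i$ has added nearly Gaussian noise of variance $\eta^2\sum_{j<k}(g^{(i)}_{r,j})^2$ to its model. It therefore sees a smoothed version of $f_i$, and the amount of smoothing depends on $i$. The differences $f_i-F$ sum to zero, but their unequally smoothed versions need not.

The exponent $1/3$ has a geometric explanation. On the random subspace spanned by the search directions, a Lipschitz function is nearly a function of the distance from $x_0$. After $r$ rounds this distance is about $\eta\sqrt{dr}$. A nearly orthogonal step of length $\eta\sqrt d$ changes it by only $\eta\sqrt{d/r}$. Training lasts $r\approx1/\eta$ rounds, so the drift is tolerable when $\eta^3d\lesssim1$.

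## 4 Radius Compensation without Extra Communication

Finite differences also smooth the loss, with variance $\mu^2$. A client can therefore hold its total smoothing constant by lowering $\mu^2$ as it injects noise. **Radius compensation** replaces $\mu$ in (1) by a private radius:
$$\boxed{\ \mu^{(i)}_{r,0}=\mu,\qquad \big(\mu^{(i)}_{r,k+1}\big)^2=\max\Big\{\big(\mu^{(i)}_{r,k}\big)^2-\big(\eta g^{(i)}_{r,k}\big)^2,\ \mu^2/4\Big\}.\ }\tag{2}$$
Rebuilding the model requires only the seeds and gradient scalars, so the radius is never transmitted. Each client stores one more number.

## 5 Performance Analysis

### 5.1 Assumptions

**Assumption 1 (Smoothness).** Each $f_i$ is $C^2$ and $L$-smooth, and $F(x_0)-\inf F\le\Delta$.

**Assumption 2 (Stochastic Losses).** Samples are independent across clients and steps. Each $f_i(\cdot;\xi)$ is $C^1$ with mean $f_i$, and $\mathbb E\|\nabla f_i(x;\xi)-\nabla f_i(x)\|^2\le\sigma_s^2$.

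**Assumption 3 (Bounded Heterogeneity).** The functions $h_i=f_i-F$ satisfy $\|\nabla h_i\|\le\sigma_G$.

**Assumption 4 (Low Effective Rank).** There is a matrix $0\preceq\Sigma\preceq LI$ with $\operatorname{Tr}\Sigma\le L\kappa$, where $\kappa\geq1$, such that $-\Sigma\preceq\nabla^2F(x)\preceq\Sigma$ for all $x$.

**Assumption 5 (Bounded Preconditioner).** The matrix $H_r$ is determined before round $r$, and $\beta_\ell I\preceq H_r\preceq\beta_uI$ with $\beta_\ell>0$. It need not be diagonal.

These follow Li et al. (2026), except that our $\Sigma$ is fixed and bounds the Hessian on both sides. As they note, HiSo can enforce Assumption 5 by clipping.

### 5.2 Convergence Results

Let
$$R_\star=\Big(\frac{L\Delta\sigma_G^2}{\epsilon^4}\Big)^{2/3}\Big(\frac d\tau\Big)^{1/3}.$$
"Large $d$" means that $d$ exceeds a threshold depending only on $\epsilon,\tau,M$ and the constants in the assumptions.

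**Theorem 1 (Lower Bound).** *There are $c,C>0$, depending only on $\beta_u/\beta_\ell$, with the following property. Let $\tau\ge2$, $m=M\ge7$, $\sigma_G\ge C\epsilon$ and $L\Delta\ge C\tau\epsilon^2$, and let $d$ be large. For every $\eta>0$ and $0\le\mu\le\eta d^{1/7}$, there is an instance of Assumptions 1–4, with convex $F$, $\kappa=1$ and $\sigma_s=0$, on which recursion (1) satisfies*
$$\Pr\big(\|\nabla F(x_r)\|>\epsilon\ \text{ for all } r\le cR_\star\big)\ge\tfrac34$$
*for every rule for $H_r$ obeying Assumption 5. For $m<M$, the same holds with $\sigma_G$ replaced by $\epsilon$ in $R_\star$.*

**Theorem 2 (Upper Bound).** *Let Assumptions 1–4 hold with $\sigma_s=0$ and $\sigma_G\ge\epsilon$, and let $d$ be large. Run (1) with any $m$, $H_r=I$, $\mu=0$, $\eta=\Delta/(\tau R_\star\epsilon^2)$ and $R=\lceil R_\star\rceil$. For an absolute constant $C$,*
$$\frac1R\sum_{r<R}\mathbb E\|\nabla F(x_r)\|^2\le C\epsilon^2.$$

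Rescaling $\epsilon$ in the two theorems gives the following.

**Corollary 1 (Round Complexity of DeComFL).** *Let $\mu=\sigma_s=0$, $\tau\ge2$ and $m=M\ge7$, with $\epsilon$ small and $d$ large. The least $R$ for which some learning rate guarantees $\frac1R\sum_{r<R}\mathbb E\|\nabla F(x_r)\|^2\le\epsilon^2$ on all instances is $\Theta(R_\star)$.*

**Theorem 3 (Radius Compensation).** *Let Assumptions 1–5 hold. Suppose $\Xi_r=H_r^{-1/2}\Sigma H_r^{-1/2}$ satisfies $\operatorname{Tr}\Xi_r\le\zeta$ and $\|\Xi_r\|\le\lambda$ for all $r$, and put*
$$\mathcal V=\frac{6\zeta(\sigma_G^2+\sigma_s^2)+\tau\lambda\sigma_G^2}{\beta_\ell}.$$
*There are $\eta_0,K>0$, depending only on $L,\beta_\ell,\zeta,\lambda,\sigma_G,\sigma_s,\tau$, such that (1)–(2) with $\eta\le\eta_0$ and $\mu=\eta^{2/3}$ satisfies, for every $d$ and $R$,*
$$\frac1R\sum_{r<R}\mathbb E\|\nabla F(x_r)\|^2_{H_r^{-1}}\le\frac{2\Delta}{\eta\tau R}+\frac{4\eta\mathcal V}{m}+K\eta^{4/3}.$$

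**Corollary 2 (Dimension-Free Rate for $\tau>1$).** *Take $\eta=\sqrt{m\Delta/(\tau\mathcal VR)}$. Once $R$ exceeds a threshold independent of $d$, the bound is $6\sqrt{\Delta\mathcal V/(\tau mR)}+O(R^{-2/3})$, with no dependence on $d$. Compensated DeComFL is the case $\zeta=L\kappa$, $\lambda=L$, $\beta_\ell=1$.*

**Remarks about preconditioning.** On the instances of Theorem 1, every admissible $H_r$ has $\operatorname{Tr}\Xi_r\le L/\beta_\ell$. Hence the well-approximated condition of Li et al. (2026) holds with a dimension-free $\zeta$. Yet their error measure, which averages over all $\tau R$ steps, is at least $3\epsilon^2/(4\tau\beta_u)$ for $\Omega(d^{1/3})$ rounds.

**Remarks about the radius.** Theorem 1 covers every pair $(\eta,\mu)$ chosen independently of $d$, including the pair in Theorem 3. The improvement in Theorem 3 is therefore due to the update (2).

# Appendix

## A Conclusion and Limitations

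Local steps cost DeComFL a factor $\Theta(d^{1/3})$ in rounds. Bounded preconditioning does not remove this factor, and radius compensation does.

**Limitations.** Theorems 1 and 2 are asymptotic in $d$, and the hard instance depends on the learning rate. Theorem 2 treats exact directional derivatives without preconditioning. We use one perturbation per step, and we do not claim that local steps outperform $\tau$ perturbations taken at the server model. We have not measured the effect in language-model fine-tuning.

## B Comparison of Related Works

The table shows the number of rounds as a function of $d$, with all other parameters fixed.

| Method | Local steps | Previously proved | This paper |
|---|---|---|---|
| DeComFL, HiSo | $\tau=1$ | $O(1)$ | – |
| DeComFL | $\tau\ge2$ | $O(d)$ | $\Theta(d^{1/3})$ |
| HiSo | $\tau\ge2$ | $O(d)$ | $\Omega(d^{1/3})$ |
| Either method with (2) | any $\tau$ | – | $O(1)$ |

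## C Main Proof

### C.1 Notations

We write $\mathbb E_r$ for expectation given the history before round $r$. Within a round we drop the index $r$, write $x^i_k$ and $g^i_k$, and take $L^p$ norms conditionally on this history. A bar denotes an average over $C_r$.

We let all $M$ clients run their local steps virtually. The set $C_r$ is independent of these trajectories.

Assumption 4 gives $|a^{\mathsf T}\nabla^2F\,b|\le\|a\|_\Sigma\|b\|_\Sigma$, and hence
$$F(x')\le F(x)+\langle\nabla F(x),x'-x\rangle+\tfrac12\|x'-x\|_\Sigma^2,\qquad \|\nabla F(x')-\nabla F(x)\|\le\|\Sigma\|^{1/2}\|x'-x\|_\Sigma.\tag{3}$$

In Sections C.3 and C.4 we multiply $x$ by $L/\epsilon$ and the losses by $L/\epsilon^2$. Then $L=\epsilon=1$, the initial gap is at most $T=L\Delta/\epsilon^2$, the heterogeneity is $\sigma=\sigma_G/\epsilon$, and
$$R_\star=(T^2\sigma^4d/\tau)^{1/3}.$$
In those two sections, $O,o,\Theta$ refer to $d\to\infty$ with the other problem constants fixed. They are uniform in the round, the instance and the admissible $\eta,\mu$.

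### C.2 Key Lemmas about Gaussian Variables

**Lemma 1 (Rotation).** *Let $\Phi$ be $\ell$-Lipschitz, let $u,u'$ be independent standard Gaussian vectors, and fix $x$ and $\mu>0$.*

*(a) For fixed $\alpha\ge0$, the variable $X=\Phi(x+\mu(u'\cos\alpha+u\sin\alpha))-\Phi(x+\mu u')$ satisfies $\mathbb Ee^{sX}\le e^{s^2\mu^2\alpha^2\ell^2/2}$ for all $s$.*

*(b) Let $t\in[-\mu,\mu]$ and $Z\ge0$ be random, with arbitrary dependence on $(u,u')$. For $p\in\{1,2\}$,*
$$\mathbb E\Big[Z\,\big|\Phi\big(x+tu+\sqrt{\mu^2-t^2}\,u'\big)-\Phi(x+\mu u')\big|^p\Big]\le C\ell^p\mu^{p-1}\|Z\|_{L^8}\|t\|_{L^2}.$$

*Proof.* By mollification we may take $\Phi$ smooth. Put $u_\beta=u'\cos\beta+u\sin\beta$ and $Y_\beta=\langle\nabla\Phi(x+\mu u_\beta),\partial_\beta u_\beta\rangle$. The vectors $u_\beta$ and $\partial_\beta u_\beta$ are independent standard Gaussians. Given $u_\beta$, the variable $Y_\beta$ is therefore centered Gaussian with variance at most $\ell^2$. Since $X=\mu\int_0^\alpha Y_\beta\,d\beta$, Jensen's inequality gives (a).

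For (b), the same identity holds pathwise with $\alpha=\arcsin(t/\mu)$. Hence
$$|X|^p\le C\mu^p\int_{-\pi/2}^{\pi/2}\mathbf 1_{|\beta|\le|\alpha|}\,|Y_\beta|^p\,d\beta .$$
Hölder's inequality with exponents $(8,\frac43,8)$, followed by Chebyshev's inequality, gives
$$\mathbb E[Z|X|^p]\le C\mu^p\ell^p\|Z\|_{L^8}\int_{\mathbb R}\min\big\{1,\|\alpha\|_{L^2}^2/\beta^2\big\}^{3/4}d\beta .$$
The integral equals $6\|\alpha\|_{L^2}\le3\pi\|t\|_{L^2}/\mu$. ∎

**Lemma 2 (Lipschitz Functions Are Nearly Radial).** *Let $U$ be a $d\times N$ standard Gaussian matrix with $2\le N\le d$, and let $\Phi$ be $\ell$-Lipschitz. With probability at least $1-2/d$, we have $\|U\|\le3\sqrt d$ and*
$$|\Phi(Ua)-\Phi(Ua')|\le C\ell\big(\sqrt{N\log d}\,\|a-a'\|+1/d\big)\quad\text{whenever }\|a\|=\|a'\|\le1 .$$

*Proof.* The norm bound fails with probability at most $e^{-d/2}$. Take a $d^{-2}$-net of the unit sphere with at most $(3d^2)^N$ points, and scale it by each radius $j/d^2$, $0\le j\le d^2$.

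Two net points of equal radius $\mu$ at angle $\alpha$ satisfy $\mu\alpha\le\frac\pi2\|a-a'\|$. By Lemma 1(a) and a union bound, with probability $1-1/d$ all such pairs satisfy the claim without the term $1/d$. Rounding an arbitrary pair to such a pair moves each point by at most $2d^{-2}$, and changes each value of $\Phi$ by at most $6\ell d^{-3/2}$. ∎

**Lemma 3 (Central Differences).** *Let $f$ be $C^1$, $u\sim\mathcal N(0,I)$, $D=D_\mu f(x,u)$ and $s^2=\mathbb E\|\nabla f(x+\mu u)\|^2<\infty$. For every $\Xi\succeq0$,*
$$\mathbb E[Du]=\mathbb E\nabla f(x+\mu u),\qquad \mathbb ED^2\le s^2,\qquad \mathbb E\big[D^2\|u\|_\Xi^2\big]\le6s^2\operatorname{Tr}\Xi .$$
*If $f$ is $\ell$-Lipschitz, then $\|D\|_{L^p}\le C_p\ell$ for all $p<\infty$.*

*Proof.* As a function of $u$, $D$ is odd and has gradient $\frac12[\nabla f(x+\mu u)+\nabla f(x-\mu u)]$. Gaussian integration by parts, the Poincaré inequality and Gaussian concentration give the first, second and last claims.

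For the third, work in an eigenbasis of $\Xi$. Integration by parts, after truncating $D$ if necessary, gives
$$\mathbb ED^2u_j^2=\mathbb ED^2+2\mathbb E[Du_j\partial_jD]\le s^2+\tfrac12\mathbb ED^2u_j^2+2s^2 .$$
Thus $\mathbb ED^2u_j^2\le6s^2$. ∎

### C.3 Proof of Theorem 1

Put $\chi=\beta_u/\beta_\ell$. Replacing $(H_r,\eta,\mu)$ by $(H_r/\beta_u,\eta/\beta_u,\mu/\sqrt{\beta_u})$ leaves the iterates unchanged. We may therefore assume $z_k\sim\mathcal N(0,A)$ with $I\preceq A\preceq\chi I$, and $\mu=O(\eta d^{1/7})$.

In this section $c$ and $C$ depend only on $\chi$. Write $x=(w,y)\in\mathbb R\times\mathbb R^{d-1}$ and $z=(z^w,z^y)$. Let $R=\lceil c_1R_\star\rceil$, with $c_1$ chosen below.

Define $\phi(w)=8\log\cosh(w/4)$. Then $0\le\phi(w)\le2|w|$, $|\phi'|\le2$ and $0\le\phi''\le\frac12$. Also $|\phi'(w)|>1$ for $w\le-3$. In every instance below, $F$ depends only on $w$ and $\Sigma=e_1e_1^{\mathsf T}$.

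#### C.3.1 Very Small and Very Large Learning Rates

Suppose $\eta\le T/(32\chi\tau R)$. Take $f_i=\phi(w)$ and $w_0=-T/2$. A step moves $w$ by at most $2\eta(z^w)^2$, so the expected total movement is at most $T/16$. With probability at least $3/4$, we have $w\le-T/4\le-3$ throughout.

Suppose $\eta\ge C_0$, a large absolute constant. Take $f_i=w^2/2$ and $w_0=\sqrt{2T}$. Each step multiplies $w$ by $1-\alpha n^2$, where $n\sim\mathcal N(0,1)$ and $\alpha\ge C_0$. Factoring and using Cauchy–Schwarz,
$$\mathbb E|1-\alpha n^2|^{-1/4}\le\alpha^{-1/4}\sup_b\mathbb E|n-b|^{-1/2}\le1 .$$
Thus $|w|^{-1/4}$ is a nonnegative supermartingale. The probability that $|w|\le1$ ever holds is at most $(2T)^{-1/8}\le\frac14$.

#### C.3.2 The Hard Instance

Now let $T/(32\chi\tau R)<\eta<C_0$. We will choose constants $B\ge2$, $C_1$ and $c_1$, in that order, depending only on $\chi$. We require $\sigma\ge B^2$. If $m<M$, we lower $\sigma$ to $B^2$ throughout, including in $R$.

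Set
$$\rho=C_1\eta\sqrt{d\tau R}=\Theta(\eta d^{2/3}),\qquad W=\frac{\sigma^3\eta^2\tau d}{B\rho}=\Theta(\eta d^{1/3}).$$
The lower bound on $\eta$ gives
$$W\ge\frac{\sigma}{32\chi BC_1(2c_1)^{3/2}}.\tag{4}$$
Let $f_i=\phi(w)+h_i$, where
$$h_i(w,y)=\frac{\sigma W}4\,P\Big(\frac wW,\ \frac{\sqrt{\rho^2+\|y\|^2}}W+\frac{2\pi i}M\Big),\qquad P(t,\theta)=\sin t\sin2\theta+\sin\theta .$$
Then $\sum_ih_i=0$, $\|\nabla h_i\|\le\sigma$ and $\|\nabla^2h_i\|\le C\sigma(1/W+1/\rho)$. Since $\rho\ge W$ for large $d$, inequality (4) with small $c_1$ ensures $\|\nabla^2h_i\|\le\frac12$ and $W\ge12$.

Start at $w_0=-\frac12\min\{T,W\}$ and any $y_0$ with $\|y_0\|=\rho$. Assumptions 1–4 hold with $F=\phi(w)$.

**Lemma 4 (One Round Moves Uphill).** *There are $B$ and $\Gamma$, depending only on $\chi$, such that the following holds for any fixed $C_1,c_1$ and large $d$. If $\rho/2\le\|y_r\|\le2\rho$, then $\|\bar g_k\|_{L^4}\le\Gamma$ for all $k$. If also $|w_r|\le W$, then $\mathbb E_r[w_{r+1}-w_r]\le-\eta\tau$.*

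*Proof.* Here $O$ and $o$ bounds on random variables hold in every fixed $L^p$. Write $x_r=(w,y)$ and
$$d_A=\mathbb E\|z^y\|^2,\quad q=\sqrt{\rho^2+\|y\|^2+\mu^2d_A},\quad e=\frac yq,\quad t=\frac wW,\quad\theta_i=\frac qW+\frac{2\pi i}M .$$
Since $\mu\sqrt d=o(\rho)$, we have $\rho\le q\le3\rho$ and $\frac16\le\|e\|\le1$. Each $f_i$ is $2\sigma$-Lipschitz, so Lemma 3 gives $\|g^i_k\|_{L^p}\le C_p\sigma$.

*Step 1: the gradient scalars.* The query points at step $k$ are $x_r-\eta\sum_{j<k}g^i_jz_j\pm\mu z_k$. Let $Q^\pm$ be the values of $\rho^2+\|y\|^2$ at these points. Gaussian moment bounds give
$$z^w_j=O(1),\qquad\langle e,z^y_j\rangle=O(1),\qquad\langle z_j^y,z_l^y\rangle=d_A\mathbf 1_{j=l}+O(\sqrt d).$$
Consequently,
$$Q^\pm=q^2+\eta^2d_A\sum_{j<k}(g^i_j)^2+O\big((\eta+\mu)\rho+(\eta+\mu)^2\sqrt d\big),$$
and the error term is $o(\rho W)$.

Now take square roots, using $W=o(\rho)$ and $|\sqrt{1+s}-1-s/2|\le s^2/2$ for $s\ge-1$. At both query points the arguments of $P$ are $(t,\theta_i+\delta^i_k)+o(1)$, where
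$$\delta^i_k=\omega\sum_{j<k}(g^i_j)^2,\qquad\omega=\frac{\eta^2d_A}{2qW}\in\Big[\frac{cB}{\sigma^3\tau},\frac{CB}{\sigma^3\tau}\Big].$$
Moreover, $Q^+-Q^-=4\mu\big(q\langle e,z_k^y\rangle+O(\eta\sqrt d)\big)$, so
$$\frac{\sqrt{Q^+}-\sqrt{Q^-}}{2\mu}=\langle e,z^y_k\rangle+o(1).$$
For $\mu=0$, the left side is read as a derivative.

Denote the partial derivatives of $P$ at $(t,\theta)$ by
$$p_1(\theta)=\cos t\sin2\theta,\qquad p_2(\theta)=2\sin t\cos2\theta+\cos\theta,$$
and let $v(\theta)=(p_1(\theta),p_2(\theta)e)\in\mathbb R^d$. The term $\phi$ contributes at most $2|z_k^w|$ to $g_k^i$. The mean value theorem applied to $P$ therefore gives
$$\Big\|g^i_k-\frac\sigma4\big\langle v(\theta_i+\delta^i_k),z_k\big\rangle\Big\|_{L^4}\le C.\tag{5}$$
The constant does not depend on $B,C_1,c_1$, which affect only the $o(1)$ terms.

*Step 2: the noise levels.* The variable $\delta^i_k$ is independent of $z_k$, and $\|\delta_k^i\|_{L^4}\le CB/\sigma$. By (5),
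$$\Big\|g^i_k-\frac\sigma4\langle v(\theta_i),z_k\rangle\Big\|_{L^4}\le CB .$$
If $m=M$, then $\sum_iv(\theta_i)=0$ gives $\|\bar g_k\|_{L^4}\le CB$. Otherwise $\|\bar g_k\|_{L^4}\le C\sigma=CB^2$. This proves the first claim with $\Gamma=CB^2$. The same estimate yields
$$\Big|\mathbb E_r\delta^i_k-\frac{k\omega\sigma^2}{16}\|v(\theta_i)\|_A^2\Big|\le\frac{CB^2}{\sigma^2}.$$

*Step 3: the drift.* Let $b(\theta)$ be the first coordinate of $Av(\theta)$. Combine (5) with a Taylor expansion of $b$, whose second derivative is bounded by $C$:
$$\Big|\mathbb E_r[g^i_kz^w_k]-\frac\sigma4b(\theta_i)-\frac{k\omega\sigma^3}{64}b'(\theta_i)\|v(\theta_i)\|_A^2\Big|\le C\Big(1+\frac{B^2}\sigma\Big)\le2C.\tag{6}$$
The functions $b$ and $b'\|v\|_A^2$ are trigonometric polynomials of degree at most six. Since $M\ge7$, their averages over the $\theta_i$ equal their means over the circle. The mean of $b$ is zero.

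Let $\begin{pmatrix}\alpha&\beta\\\beta&\gamma\end{pmatrix}$ be the Gram matrix of $(1,0)$ and $(0,e)$ in the $A$-inner product. Its determinant $\mathfrak d$ is at least $\|e\|^2\ge1/36$. We have
$$b=\alpha p_1+\beta p_2,\qquad\|v\|_A^2=(b^2+\mathfrak d\,p_2^2)/\alpha .$$
The functions $b'b^2$ and $p_2'p_2^2$ are derivatives of periodic functions and have mean zero. Hence
$$\operatorname{mean}\big(b'\|v\|_A^2\big)=\mathfrak d\operatorname{mean}(p_1'p_2^2)=2\mathfrak d\cos t\cdot\operatorname{mean}(\cos2\theta\cos^2\theta)=\tfrac12\mathfrak d\cos t .$$
For $|t|\le1$, average (6) over $i$ and sum over $k$, using $\sum_{k<\tau}k\ge\tau^2/4$. This gives
$$\mathbb E_r[w_{r+1}-w_r]\le-\eta\tau(cB-2C).$$
Choose $B$ with $cB-2C\ge1$. ∎

#### C.3.3 The Iterates Stay Away from the Minimizer

Let $\iota$ be the first round with $\|y_r-y_0\|>\rho/2$. Before $\iota$, Lemma 4 applies. Each step $\eta\bar g_kz^y_k$ has second moment at most $C\Gamma^2\eta^2d$. Its conditional mean given the earlier steps has $L^2$ norm at most $C\Gamma\eta$, by Cauchy–Schwarz against unit vectors. Doob's inequality gives
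$$\Big(\mathbb E\max_{r\le R\wedge\iota}\|y_r-y_0\|^2\Big)^{1/2}\le C\Gamma\eta\big(\tau R+\sqrt{d\tau R}\big).$$
Since $\tau R\le d$, a large $C_1$ ensures $\Pr(\iota\le R)\le\frac1{12}$.

Put $s=\eta\tau$, and let $X_n$ be the martingale part of $w_{n\wedge\iota}-w_0$. The increments of $w_{n\wedge\iota}$ have conditional second moment at most $\nu=C\Gamma^2s^2$.

The inequality of Dubins and Savage (1965) states that a square-integrable martingale starting at zero satisfies
$$\Pr\big(\exists n:X_n\ge a+b\langle X\rangle_n\big)\le\frac1{1+ab}\qquad(a,b>0),$$
where $\langle X\rangle$ is its predictable quadratic variation. Taking $a=|w_0|/2$ and $b=s/\nu$,
$$\Pr\big(\exists n:X_n\ge|w_0|/2+ns\big)\le\frac{2C\Gamma^2s}{|w_0|}\le\frac1{12}.$$
The last step uses $s\le C_0\tau$, the hypothesis that $T/\tau$ is large, and $s=o(W)$. Kolmogorov's inequality also gives
$$\Pr\Big(\max_{n\le R}|X_n|\ge W/4\Big)\le\frac{16R\nu}{W^2}=O(d^{-1/3})\le\frac1{12}.$$

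Suppose none of these three events occurs, and let $n\le R$ be the first round with $w_n>-3$. There are two cases.

- If $w_r\ge-W$ for all $r<n$, Lemma 4 gives $X_n\ge|w_0|-3+ns\ge|w_0|/2+ns$, a contradiction.
- Otherwise, let $j<n$ be the last round with $w_j<-W$. The drift is at most $\sqrt\nu=o(W)$ in round $j$, and negative in rounds $j+1,\dots,n-1$. Thus $X_n-X_j\ge W-3-\sqrt\nu\ge W/2$, again a contradiction.

With probability at least $3/4$, therefore, $w_r\le-3$ and $\|\nabla F(x_r)\|>1$ for all $r\le R$. ∎

### C.4 Proof of Theorem 2

In normalized units, $\eta^3d\tau^2\sigma^4=T$ and $T\le\eta\tau R=O(1)$. Translate so that $x_0=0$. Let $U$ have the $N=\tau R=O(d^{1/3})$ search directions as its columns. Then $x_r=Ua_r$, where $a_r$ lists the past coefficients $-\eta\bar g$ and is zero afterwards. Define
$$V_r=\frac{\|a_r\|^2}\eta,\quad G=\|\nabla F(x_r)\|,\quad v^i_k=\nabla f_i(x^i_k),\quad J_k=\langle\nabla F(x_r),\mathbb E_r\bar v_k\rangle,\quad S=\sum_{k<\tau}\mathbb E_r\|\bar v_k\|^2 .$$
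The sequence $V_r$ is nondecreasing, $\mathbb E_r[V_{r+1}-V_r]=\eta S$, and $J_0=G^2$.

#### C.4.1 Preliminary Bounds

By (3), $\|v^i_k\|\le G+\sigma+\|x^i_k-x_r\|_\Sigma$. Also $\|x^i_k-x_r\|_\Sigma\le\eta\sum_{j<k}|\langle v^i_j,u_j\rangle|\,\|u_j\|_\Sigma$. Induction on $k$ gives
$$\|v^i_k\|_{L^4}=O(1+G),\qquad\big\|\,\|x^i_k-x_r\|_\Sigma\big\|_{L^4}=O(\eta(1+G)).\tag{7}$$
It follows that
$$\mathbb E_rF(x_{r+1})\le F(x_r)-\eta\sum_kJ_k+O\big(\eta^2(1+G^2)\big),\qquad J_k\ge G^2-\sigma G-O\big(\eta G(1+G)\big).\tag{8}$$
Summing (8) shows that $\eta\sum_{r<R}\mathbb E\|\nabla F(x_r)\|^2=O(1)$. Hence $\mathbb EV_r=O(1)$, and $\Pr(\|a_r\|>\frac12)=O(\eta)$.

#### C.4.2 Drift Lemma

**Lemma 5 (Only Radial Drift Matters).** *Let $\Lambda=96\sqrt T$. Outside an event of probability $o(1)$ determined before round $r$, the following holds. If $G\le4\sigma$ and $V_r>0$, then for all $k$,*
$$J_k\ge G^2-\frac{k\Lambda}{\tau\sqrt{V_r}}\cdot\frac{G(1+G)}8-\frac14 .$$

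*Proof.* Restrict to $G\le4\sigma$ and $V_r>0$. Let $g^\circ_j=\langle\nabla F(x_r),u_j\rangle$, and define the reference point
$$x_k^\circ=x_r-\eta\sum_{j<k}g^\circ_ju_j=Ua^\circ.$$
Since $\sum_i\nabla h_i(x^\circ_k)=0$, inequalities (3) and (7) give
$$J_k=G^2+O(\eta)+\frac1M\sum_i\mathbb E_r\big\langle\nabla F(x_r),\nabla h_i(x^i_k)-\nabla h_i(x^\circ_k)\big\rangle.\tag{9}$$
Write $x^i_k=Ua^i$ and $\hat a=a^i\|a^\circ\|/\|a^i\|$. We split the move from $a^i$ to $a^\circ$ at $\hat a$.

Let $n(x)$ be the projection of $\nabla F(x)$ onto the ball of radius $4\sigma$. The function $\Phi_i=\langle n,\nabla h_i\rangle$ is $9\sigma$-Lipschitz. Let $\mathcal E$ be the event that:

- the conclusion of Lemma 2 holds for every $\Phi_i$;
- $\|\Sigma^{1/2}U\|_F^2\le N\kappa\log d$ and $\|a_r\|\le\frac12$;
- all scalars $g^i_j,g^\circ_j$ of this round are at most $\log d$ in absolute value.

By Lemma 2, Section C.4.1 and Markov's inequality, $\Pr(\mathcal E^c,\ G\le4\sigma)=o(1)$.

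*The tangential move.* On $\mathcal E$, both $\hat a$ and $a^\circ$ are within $O(\eta\log d)$ of $a_r$, and $\|\hat a\|=\|a^\circ\|\le1$. For every $x$, inequality (3) gives
$$|\langle\nabla F(x_r),\nabla h_i(x)\rangle-\Phi_i(x)|\le\sigma\|x-x_r\|_\Sigma .$$
Lemma 2 is uniform over coefficient vectors, so it applies although $\hat a$ and $a^\circ$ depend on $U$. On $\mathcal E$ we obtain
$$\big|\langle\nabla F(x_r),\nabla h_i(U\hat a)-\nabla h_i(Ua^\circ)\rangle\big|=O\big(\eta\sqrt N\log^{3/2}d+1/d\big)=o(1).$$

*The radial move.* The map $\nabla h_i$ is $2$-Lipschitz, and $\|a^i\|,\|a^\circ\|\ge\|a_r\|$. On $\mathcal E$,
$$\|\nabla h_i(Ua^i)-\nabla h_i(U\hat a)\|\le6\sqrt d\,\big|\|a^i\|-\|a^\circ\|\big|\le\frac{3\sqrt{d\eta^3}}{\sqrt{V_r}}\sum_{j<k}\big|(g^i_j)^2-(g^\circ_j)^2\big|.$$
By (7), $\|g^i_j-g^\circ_j\|_{L^2}\le2\sigma$ and $\|g^i_j+g^\circ_j\|_{L^2}\le2\sigma(1+G)$. The right side therefore has conditional expectation at most
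$$\frac{12k\sigma^2\sqrt{d\eta^3}\,(1+G)}{\sqrt{V_r}}=\frac{k\Lambda}{\tau\sqrt{V_r}}\cdot\frac{1+G}8 .$$

Off $\mathcal E$, the inner product in (9) is at most $8\sigma^2$ in absolute value. All errors other than the radial one thus total at most $o(1)+8\sigma^2\mathbb E_r\mathbf 1_{\mathcal E^c}$. By Markov's inequality, this exceeds $\frac14$ with probability $o(1)$. ∎

#### C.4.3 Convergence Proof

While $V_r$ is small, the drift can increase $F$. We charge this increase to the growth of $V_r$. Define the bounded Lipschitz function
$$\psi(V)=\begin{cases}\min\{\tau,\Lambda/\sqrt V\},&V\le\Lambda^2,\\(2-V/\Lambda^2)_+,&V>\Lambda^2,\end{cases}$$
and let $\Psi(V)=\int_V^\infty\psi$, so that $0\le\Psi\le\frac52\Lambda^2$. The potential is $\Pi_r=F(x_r)+4\Psi(V_r)$.

If $G>4\sigma$, then (8) and the monotonicity of $\Psi$ give $\mathbb E_r\Pi_{r+1}\le\Pi_r-\eta\tau G^2/2$.

If $G\le4\sigma$, then (7) gives $\mathbb E_r(V_{r+1}-V_r)^2=O(\eta^2)$. Therefore
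$$\mathbb E_r\Pi_{r+1}\le\Pi_r-\eta\Big(\sum_kJ_k+4\psi(V_r)S\Big)+O(\eta^2).$$
Outside the exceptional event of Lemma 5, we claim that
$$\sum_kJ_k+4\psi(V_r)S\ge\tau\big(G^2/2-1\big).\tag{10}$$

If $V_r\ge\Lambda^2$, Lemma 5 gives $J_k\ge G^2-G(1+G)/8-\frac14\ge G^2/2-1$, which proves (10).

If $V_r<\Lambda^2$, then $\psi(V_r)\ge1$ and
$$\sum_kJ_k\ge-G\sqrt{\tau S}\ge-\tau G^2/4-S .$$
This proves (10) when $G\le1$. When $G>1$, at least $\tau/\psi(V_r)$ indices satisfy $k\le\tau\sqrt{V_r}/\Lambda$. Each has $J_k\ge G^2/2$, by Lemma 5 or because $k=0$. Each therefore has $\mathbb E_r\|\bar v_k\|^2\ge G^2/4$. Thus $\psi(V_r)S\ge\tau G^2/4$, and (10) follows.

The exceptional event, restricted to $G\le4\sigma$, contributes $o(\eta)$ in expectation. For large $d$,
$$\mathbb E\Pi_{r+1}\le\mathbb E\Pi_r-\frac{\eta\tau}2\mathbb E\|\nabla F(x_r)\|^2+2\eta\tau .$$
Summing and using $\eta\tau R\ge T$,
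$$\frac1R\sum_{r<R}\mathbb E\|\nabla F(x_r)\|^2\le\frac{2(T+10\Lambda^2)}T+4,$$
which is an absolute constant. ∎

### C.5 Proof of Theorem 3

Fix a round and use the coordinates $H_r^{1/2}x$. The directions become $u_k$, and (3) holds with $\Xi=\Xi_r$ in place of $\Sigma$. The constants $L,\sigma_G^2,\sigma_s^2$ are divided by $\beta_\ell$; we keep their names until the last step.

Write $x$ for the starting point of the round and $G=\|\nabla F(x)\|$. Take $\eta_0\le1$. The constant $K$ may change from line to line, and depends only on the parameters listed in the theorem.

Let $b_k^2=\mathbb E_r\|x^i_k-x\|_\Xi^2$. Lemma 3 and (3) give $\|g^i_k\|_{L^2}\le s_k$ and $b_{k+1}\le b_k+\eta\sqrt{6\zeta}\,s_k$, where
$$s_k=G+\sigma_G+\sigma_s+\sqrt\lambda\,(b_k+\mu\sqrt\zeta).$$
By induction,
$$b_k\le K\eta(1+G),\qquad\|g^i_k\|_{L^2}\le K(1+G).\tag{11}$$

Decompose the gradient scalar as
$$g^i_k=\langle\nabla F(x),u_k\rangle+D_\mu h_i(x,u_k)+n^i_k+e^i_k.\tag{12}$$
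Here $n^i_k=g^i_k-D_{\mu_k^i}f_i(x^i_k,u_k)$ is the sample noise, and $e^i_k$ is the remaining error.

#### C.5.1 Compensation Lemma

**Lemma 6.** *For all $i$ and $k$,*
$$\|\mathbb E_r[e^i_ku_k]\|\le K(\eta^{2/3}+\eta^{1/3}G),\qquad\mathbb E_r\big[(e^i_k)^2\|u_k\|_\Xi^2\big]\le K\eta^{1/3}(1+G^2).$$

*Proof.* Drop the index $i$, and put $\tilde F=F-\langle\nabla F(x),\cdot\rangle$. Then
$$e_k=D_{\mu_k}\tilde F(x_k,u_k)+\gamma-\gamma^0,\qquad\gamma=D_{\mu_k}h(x_k,u_k),\quad\gamma^0=D_\mu h(x,u_k).$$
By (3) and (11), $\|\nabla\tilde F(x_k+\mu_ku_k)\|_{L^2}\le K(\eta^{2/3}+\eta G)$. Lemma 3 then gives both claims for the $\tilde F$ term. It remains to treat $\gamma-\gamma^0$.

Let $\mathcal B=\{\eta^2\sum_{j<k}g_j^2>\frac34\mu^2\}$ be the event that the floor in (2) has been used. Both $\mathcal B$ and $\mu_k$ are determined before $u_k$. By (11) and $\mu=\eta^{2/3}$,
$$\tfrac34\mathbb E_r\mathbf 1_{\mathcal B}\le\mathbb E_r\Big[1-\frac{\mu_k^2}{\mu^2}\Big]\le\min\big\{1,K\eta^{2/3}(1+G^2)\big\}\le K(\eta^{2/3}+\eta^{1/3}G).\tag{13}$$
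Off $\mathcal B$, for every $j<k$,
$$x_{j+1}\pm\mu_{j+1}u_k=x_j+tu_j+\sqrt{\mu_j^2-t^2}\,(\pm u_k),\qquad t=-\eta g_j .$$
This is the rotation in Lemma 1(b). Apply that lemma conditionally on the history before step $j$, with $t$ set to zero when $|t|>\mu_j$, and telescope over $j$. For $\ell$-Lipschitz $\Phi$, $p\in\{1,2\}$ and $Z\in\{1,\|u_k\|_\Xi^2\}$, we obtain
$$\mathbb E_r\Big[Z\mathbf 1_{\mathcal B^c}\big|\Phi(x_k\pm\mu_ku_k)-\Phi(x\pm\mu u_k)\big|^p\Big]\le K\ell^p\mu^{p-1}\eta(1+G).\tag{14}$$

*The mean.* Lemma 3 gives
$$\mathbb E_r[(\gamma-\gamma^0)u_k]=\mathbb E_r[\nabla h(x_k+\mu_ku_k)-\nabla h(x+\mu u_k)].$$
For a unit vector $v$, the function $\Phi=\langle v,\nabla h\rangle$ is $2L$-Lipschitz and bounded by $\sigma_G$. Use (14) with $p=1$ off $\mathcal B$, and (13) on $\mathcal B$. Taking the supremum over $v$ proves the first claim.

*The second moment.* Let $X^\pm=h(x_k\pm\mu_ku_k)-h(x\pm\mu u_k)$. Then
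$$\gamma-\gamma^0=\frac{X^+-X^-}{2\mu}+\Big(1-\frac{\mu_k}\mu\Big)\gamma .$$
Off $\mathcal B$, the first term contributes at most $K\eta(1+G)/\mu=K\eta^{1/3}(1+G)$, by (14) with $p=2$.

Given the history before $u_k$, Lemma 3 bounds the expectations of both $\gamma^2\|u_k\|_\Xi^2$ and $(\gamma^0)^2\|u_k\|_\Xi^2$ by $6\zeta\sigma_G^2$. Since $(1-\mu_k/\mu)^2\le1-\mu_k^2/\mu^2$, inequality (13) controls both the second term and the contribution of $\mathcal B$. ∎

#### C.5.2 Convergence Proof

The server update is $-\eta\sum_k\bar g_ku_k$. The second and third terms of (12) contribute zero to its mean. We bound the second moments, in the $\Xi$-norm, of the four parts of $\sum_k\bar g_ku_k$.

1. The gradient part contributes at most $KG^2$, by Lemma 3.
2. Let $\bar h=\frac1m\sum_{i\in C_r}h_i$. At every fixed point, $\mathbb E\|\nabla\bar h\|^2\le\sigma_G^2/m$. Given $C_r$, the vectors $D_\mu\bar h(x,u_k)u_k$ are independent and identically distributed. Lemma 3 bounds this part by $(6\tau\zeta+\tau^2\lambda)\sigma_G^2/m$.
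3. The vectors $n^i_ku_k$ are uncorrelated across clients and steps. Lemma 3 bounds this part by $6\tau\zeta\sigma_s^2/m$.
4. Lemma 6 bounds the error part by $K\eta^{1/3}(1+G^2)$.

Parts 2 and 3 sum to $\tau\mathcal V/m$ once the factor $1/\beta_\ell$ is restored. By (3) and Lemma 6,
$$\mathbb E_rF(x_{r+1})\le F(x_r)-\eta\tau G^2+K\eta G(\eta^{2/3}+\eta^{1/3}G)+2\eta^2\Big(KG^2+\frac{\tau\mathcal V}m+K\eta^{1/3}\Big).$$
We have $K\eta^{5/3}G\le\frac14\eta\tau G^2+K^2\eta^{7/3}$. For small $\eta_0$, the other positive multiples of $G^2$ total at most $\frac14\eta\tau G^2$. Hence
$$\mathbb E_rF(x_{r+1})\le F(x_r)-\frac{\eta\tau}2G^2+\frac{2\eta^2\tau\mathcal V}m+K\eta^{7/3}.$$
In the original coordinates, $G=\|\nabla F(x_r)\|_{H_r^{-1}}$. Summing over $r$ and dividing by $\eta\tau R/2$ proves the theorem. ∎
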